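# Efficient Estimation of the Weights in Random Tensors with Multiple Correlated Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the weights and correlations of $r$ spikes can be estimated from a large symmetric Gaussian tensor at fixed signal-to-noise ratio. We prove that the rotation-invariant experiment is locally asymptotically normal and compute its information in closed form. This holds for almost every parameter at which the Bayes overlap has full rank. For one spike, it holds everywhere above the information-theoretic threshold. We then construct an estimator that attains the resulting minimax bound. Finally, for two or more strong spikes in general position, we show that no function of the maximum likelihood estimator attains the bound. In particular, the plug-in estimator of Qi and Decurninge is not efficient.

## 1. Introduction

When tensor data are decomposed into a few rank-one components, the weights measure the importance of the components and the correlations measure their similarity. A standard model for such data is
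$$\mathcal T=\sum_{i=1}^r\beta_iu_i^{\otimes d}+\mathcal Z,\tag{1.1}$$
where $u_1,\dots,u_r\in\mathbb R^N$ are unit vectors and $\sqrt N\mathcal Z$ is a standard Gaussian vector in the space of symmetric tensors of order $d\ge3$. We let $N\to\infty$ with $d$, $r$, the weights $\beta_i$ and the correlations $\langle u_i,u_j\rangle$ fixed. The maximum likelihood estimator (MLE) is the nearest tensor to $\mathcal T$ of the form
$$\hat{\mathcal Y}=\sum_{i=1}^r\hat\gamma_i\hat v_i^{\otimes d},\qquad\|\hat v_i\|=1.\tag{1.2}$$

In this regime $\hat\gamma_i$ does not converge to $\beta_i$. Qi and Decurninge [QD25] proposed to remove the bias by solving a polynomial system whose coefficients are functions of the $\hat\gamma_i$ and the $\langle\hat v_i,\hat v_j\rangle$. Their proposal suggests two questions. What is the smallest variance with which the weights can be estimated? Can it be reached by correcting the MLE?

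Classical efficiency theory does not answer these questions. As in the problem of Neyman and Scott [NS48], there are about $rN$ nuisance parameters, and they cannot be estimated consistently.

For one spike, our answer to the first question is as follows. If $|\beta|$ exceeds the information-theoretic threshold, the optimal variance of $\sqrt N(\hat\beta-\beta)$ is
$$\frac{1-\frac d2(1-q)}{q^d},\qquad\text{where $q$ is the largest root of }\ d\beta^2q^{d-2}(1-q)=1.\tag{1.3}$$
A statistician who knows $u_1$ achieves variance $1$. For $d=3$, the value of (1.3) just above the threshold is only about $1.74$. By contrast, setting $d=2$ in the formula gives $1/q$, which diverges at the matrix threshold.

### 1.1. Related work

The first-order statistical limits of (1.1) are well studied. We refer to [LML+17, JLM20] for one spike and to [CMX22, RR25] for general finite rank. Random matrix methods were applied to the rank-one MLE in [GCC22], and to correlated spikes in [SGG23, QD25]. These works identify limits, but do not give optimal fluctuations for the weights.

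Limit laws for tensor estimators are known when the signal grows with the dimension [HHYC22, XZZ22, CPC23], with a matching Cramér–Rao bound in [CPC23]. A sharp minimax constant for the direction of one spike is obtained in [ADD26], in fixed dimension with diverging signal. The closest analogue of our main theorem concerns matrices: Dharmawansa, Johnstone and Onatski [DJO14] prove local asymptotic normality for supercritical spikes of an $F$-ratio, starting from the joint density of the eigenvalues. We know of no earlier efficiency bound for (1.1) at fixed signal strength, even for $r=1$.

Our proof linearizes a system of identities for the overlaps. This strategy comes from the central limit theorems for the high-temperature Sherrington–Kirkpatrick model [GT02, Tal11], and was used for spiked matrices in [EKJ20].

### 1.2. Contributions

We prove a posterior central limit theorem for the Gram matrix of the spikes (Theorem 4.1). From it we deduce local asymptotic normality with an explicit information operator (Theorem 5.1) and a minimax lower bound (Corollary 5.2). We show that the bound is attained (Theorem 6.1). These results require neither orthogonality nor a strong signal, and they hold for both parities of $d$.

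Theorem 6.2 answers the second question in the negative. It assumes a sufficiently strong, but fixed, signal. All our results are statistical: like the MLE, the efficient estimator is not claimed to be computable in polynomial time.

### 1.3. Organization

Section 2 collects the tools we need, and Section 3 describes the parameter space and the information operator. Section 4 treats the overlaps, Section 5 the limiting experiment, and Section 6 the estimators. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

Tensors are written in calligraphic letters and linear operators on matrices in sans-serif letters. We use the Frobenius inner product and norm, and write $\|\cdot\|_{\rm op}$ for the injective norm. For matrices $M,L$ and a symmetric tensor $\mathcal S$, put
$$M\cdot\mathcal S=M^{\otimes d}\mathcal S,\qquad L\star\mathcal S=\tfrac{d}{ds}\,(I+sL)\cdot\mathcal S\,\big|_{s=0}.$$
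The unfolding along the first index is $\mathcal S_{(1)}$, and its rank is the multilinear rank of $\mathcal S$. If $\mathcal Y$ has multilinear rank $k$, then $|\langle\mathcal H,\mathcal Y\rangle|\le k^{d/2}\|\mathcal H\|_{\rm op}\|\mathcal Y\|$.

An event holds *with overwhelming probability* if it fails with probability at most $e^{-cN}$ for large $N$. By a standard net argument, $\|\mathcal Z\|_{\rm op}$ has bounded moments and is bounded with overwhelming probability.

### 2.2. Tensor decomposition tools

Fix signs $\epsilon_i=\pm1$ and put $\mathcal D=\sum_{i\le r}\epsilon_ie_i^{\otimes d}$. Let $\mathfrak G=\{g\in GL_r:g\cdot\mathcal D=\mathcal D\}$. The following facts are standard consequences of simultaneous diagonalization [LRA93].

**Lemma 2.1.** *The group $\mathfrak G$ consists of signed permutation matrices. Let $X\in\mathbb R^{n\times r}$ have $r$ singular values in a fixed compact subset of $(0,\infty)$. Then the differential of $X\mapsto X\cdot\mathcal D$ is injective. Every tensor $\mathcal Y$ of symmetric rank at most $r$ that is close enough to $X\cdot\mathcal D$ equals $X'\cdot\mathcal D$ for some $X'$ with $\|X'-X\|\le C\|\mathcal Y-X\cdot\mathcal D\|$. The factor $X'$ is unique up to right multiplication by $\mathfrak G$.*

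The constants do not depend on $n$, since the two tensors live on a subspace of dimension at most $2r$.

### 2.3. Gaussian calculations

Let $U\in\mathbb R^{N\times r}$ be a uniformly distributed orthonormal frame. For a symmetric tensor $\mathcal S$ on $\mathbb R^r$, the density of $U\cdot\mathcal S+\mathcal Z$ with respect to the law of $\mathcal Z$ is
$$\mathscr L_{\mathcal S}(\mathcal T)=\mathbb E_U\exp N\big(\langle\mathcal T,U\cdot\mathcal S\rangle-\tfrac12\|\mathcal S\|^2\big).$$
For $r\times r$ matrices $R$, and for $0\preceq Q\prec I$, define
$$\xi_{\mathcal S}(R)=\langle\mathcal S,R\cdot\mathcal S\rangle,\qquad\Phi_{\mathcal S}(Q)=\xi_{\mathcal S}(Q)+\operatorname{Tr}Q+\log\det(I-Q),\qquad\phi(\mathcal S)=\tfrac12\max\Phi_{\mathcal S}.$$
The next statement is a special case of the free energy formula of Chen, Mourrat and Xia [CMX22].

**Lemma 2.2.** *For every $\mathcal S$ and $\delta>0$, we have $|N^{-1}\log\mathscr L_{\mathcal S}(U\cdot\mathcal S+\mathcal Z)-\phi(\mathcal S)|\le\delta$ with overwhelming probability.*

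*Proof.* See Appendix A. ∎

## 3. General setting

We assume that the spikes are linearly independent and that the weights are nonzero, with given signs $\epsilon_i$. The parameter of interest is the positive definite matrix
$$\Gamma_{ij}=|\beta_i\beta_j|^{1/d}\langle u_i,u_j\rangle,$$
which encodes the weights and the correlations. For $g\in\mathfrak G$, the matrices $\Gamma$ and $g^\top\Gamma g$ describe the same signals, and we call them *equivalent*.

The signal in (1.1) equals $U\cdot\mathcal S$ for an orthonormal frame $U$, where
$$\mathcal S=\Gamma^{1/2}\cdot\mathcal D=\sum_i\beta_ia_i^{\otimes d},\qquad a_i=\Gamma^{1/2}e_i/\sqrt{\Gamma_{ii}}.$$
Let $P_\Gamma$ be the law of $\mathcal T$ when $U$ is uniform. A rotation-invariant statistic has the same law under $P_\Gamma$ as under any deterministic choice of spikes with parameter $\Gamma$. We write $\xi=\xi_{\mathcal S}$ and $\Phi=\Phi_{\mathcal S}$, and we denote the gradient of $\xi$ by $\xi'$.

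**Assumption 3.1.**

1. *The function $\Phi$ has a unique maximizer $Q$. This maximizer is positive definite, and the Hessian of $\Phi$ at $Q$ is negative definite.*
2. *The only elements of $\mathfrak G$ that commute with $\Gamma$ are scalar.*

We call such $\Gamma$ *admissible*. The admissible set is open. The matrix $Q$ will turn out to be the overlap between the true frame and a posterior sample. The second condition allows the spikes to be labelled. The next result shows that only $Q\succ0$ is a substantial restriction.

**Proposition 3.2.**

(a) *Lebesgue-almost every $\Gamma$ for which $\Phi$ has a positive definite maximizer is admissible.*

(b) *If $\Gamma$ satisfies Assumption 3.1(2), then $t^{2/d}\Gamma$, which has weights $t\beta_i$, is admissible for all large $t$.*

(c) *For $r=1$, admissibility is equivalent to $|\beta|>\beta_{\rm IT}$, where $\beta_{\rm IT}^2=\inf_{0<q<1}(-q-\log(1-q))/q^d$ defines the threshold of [JLM20].*

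*Proof.* See Appendix B. ∎

For admissible $\Gamma$, put
$$K=(I-Q)^{-1},\qquad J=QK=K-I.$$
Stationarity of $\Phi$ reads $\xi'(Q)=J$. Let $\langle\mathcal H,\mathcal H'\rangle_Q=\langle\mathcal H,Q\cdot\mathcal H'\rangle$. On symmetric $r\times r$ matrices, define self-adjoint operators by
$$\langle h,\mathsf Gh\rangle=\min_{L+L^\top=h}\|L\star\mathcal S\|_Q^2,\qquad\mathsf Jh=\tfrac12JhJ,\qquad\boxed{\ \mathsf V=\mathsf G^{-1}-\mathsf J^{-1}.\ }\tag{3.1}$$

**Lemma 3.3.** *The operators $\mathsf G$ and $\mathsf V$ are positive definite.*

*Proof.* See Appendix C. ∎

## 4. Fluctuations of the overlaps

Fix an admissible $\Gamma$. We consider the auxiliary model $\mathcal T=X\cdot\mathcal S+\mathcal Z$, where $X\in\mathbb R^{N\times r}$ has independent $\mathcal N(0,1/N)$ entries. Let $X^1,X^2,\dots$ be independent samples from the law of $X$ given $\mathcal T$. Their *overlaps* are $R_{ab}=X^{a\top}X^b$.

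**Theorem 4.1.** *In the auxiliary model the following hold. When $d$ is odd, only the sign $+$ is needed in (a) and (b).*

(a) *For every $\varepsilon>0$, $R_{12}$ is within $\varepsilon$ of $\pm Q$ with overwhelming probability.*

(b) $\mathbb E\operatorname{dist}(R_{12},\{\pm Q\})^2=O(1/N)$.

(c) *The conditional law of $\sqrt N\,(R_{11}-\mathbb E[R_{11}\mid\mathcal T])$ given $\mathcal T$ converges weakly, in probability, to the centered Gaussian law with covariance $\mathsf C=(\frac12\mathrm{Id}+\mathsf V^{-1})^{-1}$.*

*Proof.* See Appendix D. ∎

The term $\frac12\mathrm{Id}$ is the limiting precision of $\sqrt N(X^\top X-I)$ under the prior. The data therefore contribute the precision $\mathsf V^{-1}$, as the next section makes precise.

## 5. Limiting information

### 5.1. Asymptotic results

For a symmetric matrix $h$, put $\Gamma_h=\Gamma^{1/2}(I+h/\sqrt N)\Gamma^{1/2}$ and $\Lambda_N(h)=dP_{\Gamma_h}/dP_\Gamma$.

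**Theorem 5.1.** *Let $\Gamma$ be admissible. There are statistics $\Delta_N$ such that, under $P_\Gamma$ and uniformly over bounded $h$,*
$$\log\Lambda_N(h)=\langle h,\Delta_N\rangle-\tfrac12\langle h,\mathsf V^{-1}h\rangle+o_P(1),\qquad\Delta_N\Rightarrow\mathcal N(0,\mathsf V^{-1}).$$

*Proof.* See Appendix E. ∎

### 5.2. The minimax bound

For a smooth function $\theta(\Gamma)$, define the symmetric matrix $\dot\theta$ by $\sqrt N(\theta(\Gamma_h)-\theta(\Gamma))\to\langle\dot\theta,h\rangle$.

**Corollary 5.2.** *Let $\Gamma$ be admissible. Every sequence of estimators $\hat\theta$ satisfies*
$$\lim_{c\to\infty}\liminf_{N\to\infty}\ \sup_{\|h\|\le c}\ \sup_{u_1,\dots,u_r}N\,\mathbb E\big(\hat\theta-\theta(\Gamma_h)\big)^2\ \ge\ \langle\dot\theta,\mathsf V\dot\theta\rangle,$$
*where the inner supremum is over deterministic spikes with parameter $\Gamma_h$. For the weight $\beta_i$, the right-hand side equals*
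$$\max_{L\ne0}\frac{(d\beta_i\,a_i^\top La_i)^2}{\|L\star\mathcal S\|_Q^2}\ -\ \frac{d^2\beta_i^2}{2}\big(a_i^\top Q^{-1}a_i-1\big)^2.\tag{5.1}$$

*Proof.* The inner supremum is at least the risk under $P_{\Gamma_h}$. The Hájek–Le Cam minimax theorem [LY00] bounds the local minimax risk of a locally asymptotically normal sequence from below by the minimax risk of its Gaussian limit, which here is $\langle\dot\theta,\mathsf V\dot\theta\rangle$. Since $|\beta_i|=\Gamma_{ii}^{d/2}$, we have $\dot\beta_i=\frac d2\beta_ia_ia_i^\top$. Substituting this in (3.1) gives (5.1). ∎

For $r=1$, formula (5.1) is $q^{-d}-\frac12d^2\beta^2(1-q)^2/q^2$. By stationarity, this equals (1.3).

## 6. Inference of the weights

We call $\hat\theta$ *efficient at $\Gamma$* if, for every $h$, the law of $\sqrt N(\hat\theta-\theta(\Gamma_h))$ under $P_{\Gamma_h}$ converges to $\mathcal N(0,\langle\dot\theta,\mathsf V\dot\theta\rangle)$.

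**Theorem 6.1.** *Let $\Theta$ be an open set whose closure is a compact set of admissible, pairwise inequivalent matrices. There is a randomized rotation-invariant estimator $\Gamma^*$ such that $\theta(\Gamma^*)$ is efficient at every $\Gamma\in\Theta$, for every smooth $\theta$.*

*Proof.* See Appendix F. ∎

Thus (5.1) is the optimal asymptotic variance of the weights. It cannot be reached from the MLE alone.

**Theorem 6.2.** *Let $r\ge2$. For Lebesgue-almost every $\Gamma$ there is $t_0$ such that the following holds at the parameter $t^{2/d}\Gamma$, for every $t\ge t_0$. The MLE $\hat{\mathcal Y}$ exists and is unique with probability tending to one. For each $i$, no sequence of measurable functions of $\hat{\mathcal Y}$ is an efficient estimator of the $i$th weight.*

*Proof.* See Appendix G. ∎

The theorem covers the estimator of [QD25] computed at the MLE, whatever equations are used for the debiasing. The proof also locates some of the lost information. It lies in the part of the residual $\mathcal T-\hat{\mathcal Y}$ that has exactly one index orthogonal to $\hat v_1,\dots,\hat v_r$. We do not compute the size of the loss.

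## Appendix A. Proof of Lemma 2.2

We use the following case of [CMX22, Theorem 1.1]. Let $\Xi\in\mathbb R^{N\times r}$ be random, with $\|\Xi\|^2\le Nr$. For $t\ge0$ and $h\succeq0$, observe $\sqrt{2t/N^{d-1}}\,\Xi\cdot\mathcal S$ and $\Xi\sqrt{2h}$, with independent standard Gaussian noise in every entry. Let $NF_N(t,h)$ be the log-likelihood ratio of these observations against pure noise. Suppose that $\mathbb EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $\mathbb E\sup|F_N-\mathbb EF_N|^2\to0$ on compact sets. Then
$$\mathbb EF_N(t,0)\to\sup_{Q\succeq0}\inf_{h\succeq0}\{\psi(h)-\langle h,Q\rangle+t\,\xi_{\mathcal S}(Q)\}.$$

Take $\Xi=\sqrt NU$. Polar decomposition couples $\Xi$ to a standard Gaussian matrix $\Xi'$ with $\mathbb E\|\Xi-\Xi'\|^2=O(1)$. By convexity, the relative entropy between the two noisy linear observations is $O(1)$. They have the same second moments, and the log-likelihood ratio in the Gaussian case is quadratic. Hence
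$$\psi(h)=\operatorname{Tr}h-\tfrac12\log\det(I+2h).$$

Given $U$, the variable $F_N(t,h)$ is an $O(N^{-1/2})$-Lipschitz function of the noise, and its conditional law does not depend on $U$. It is also locally $\frac12$-Hölder in $(t,h)$, with a constant bounded in $L^2$. A finite net therefore gives the second hypothesis.

The infimum over $h$ of $\psi(h)-\langle h,Q\rangle$ is $\frac12(\operatorname{Tr}Q+\log\det(I-Q))$ if $Q\prec I$, and is $-\infty$ otherwise. Taking $t=\frac12$ gives convergence of the mean to $\phi(\mathcal S)$. Gaussian concentration completes the proof. ∎

## Appendix B. Proof of Proposition 3.2

(a) In the variable $Q'=\Gamma^{1/2}Q\Gamma^{1/2}$,
$$\Phi=\xi_{\mathcal D}(Q')+\operatorname{Tr}(\Gamma^{-1}Q')+\log\det(\Gamma-Q')-\log\det\Gamma.\tag{B.1}$$
The gradient in $\Gamma$ at fixed $Q'$ is $\Gamma^{-1/2}Q^2(I-Q)^{-1}\Gamma^{-1/2}$, which determines $Q$. The maximum of (B.1) is locally Lipschitz in $\Gamma$, hence differentiable almost everywhere. At a point of differentiability all maximizers give the same gradient, so the maximizer is unique.

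The map $Q\mapsto Q^2(I-Q)^{-1}$ has an invertible differential when $Q\succ0$. Thus $(Q',\Gamma)\mapsto\nabla_{Q'}\Phi$ is a submersion there. By the parametric form of Sard's theorem, all positive definite critical points are nondegenerate for almost every $\Gamma$. Finally, Assumption 3.1(2) excludes only finitely many proper subspaces.

(b) The core is now $t\mathcal S$. Comparison with $(1-t^{-2})I$ shows that every maximizer satisfies $\xi(Q)\ge\xi(I)-O(t^{-2}\log t)$. We have $\xi(Q)\le\langle Q,\mathcal S_{(1)}\mathcal S_{(1)}^\top\rangle$ and $\mathcal S_{(1)}\mathcal S_{(1)}^\top\succ0$, so $Q\to I$. Stationarity then gives
$$Q(I-Q)^{-1}=t^2\xi'(Q)\succeq ct^2I.\tag{B.2}$$
All maximizers therefore lie in the convex set $\{0\prec I-Q\preceq Ct^{-2}I\}$. On this set the Hessian is at most $C't^2-c't^4$, which is negative for large $t$.

(c) The function $\Phi(q)=\beta^2q^d+q+\log(1-q)$ is maximized at $0$ exactly when $|\beta|\le\beta_{\rm IT}$. Its derivative has the sign of $d\beta^2q^{d-2}(1-q)-1$. If $|\beta|>\beta_{\rm IT}$, this expression has exactly two roots in $(0,1)$, both simple. The larger one is the unique maximizer. ∎

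## Appendix C. Proof of Lemma 3.3

Let $\mathsf E$ be the Hessian of $\xi$ at $Q$, acting on all $r\times r$ matrices. It has the form $\mathsf Ey=\sum_\alpha S_\alpha yS_\alpha$, where the $S_\alpha$ are the symmetric matrix slices of $\sqrt{d(d-1)}\,(I\otimes I\otimes(Q^{1/2})^{\otimes(d-2)})\mathcal S$. In particular, $\mathsf E$ commutes with transposition. Put
$$\mathsf Ry=KyK-\mathsf Ey,\qquad\mathsf N\tau=K\tau J+\mathsf R\tau^\top.$$
We prove Lemma 3.3 together with the following statement.

**Lemma C.1.** *The operators $\mathsf R$ and $\mathsf N$ are invertible. If $\rho$ is symmetric and $\mathsf N\tau=K\rho J$, then*
$$K\tau J+J\tau^\top K-J\rho J=2\mathsf V^{-1}\rho.$$

*Proof.* On symmetric matrices, $\mathsf R$ is minus the Hessian of $\Phi$, so it is positive definite. Equivalently, with $\tilde S_\alpha=K^{-1/2}S_\alpha K^{-1/2}$,
$$\sum_\alpha\operatorname{Tr}(y^\top\tilde S_\alpha y\tilde S_\alpha)<\|y\|^2$$
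for symmetric $y\neq0$. If $y$ is antisymmetric, expand the left side in an eigenbasis of the Hermitian matrix $iy$. This shows that it is at most its value at the symmetric matrix $(y^\top y)^{1/2}$, which has the same norm as $y$. Hence $\mathsf R\succ0$ on all matrices.

The map $L\mapsto L\star\mathcal S$ is injective by Lemma 2.1, so $\mathsf G\succ0$. Separating the terms in which $L'$ and $L$ act on the same index gives
$$\langle L'\star\mathcal S,L\star\mathcal S\rangle_Q=\langle J,L'^\top QL\rangle+\langle L'^\top Q,\mathsf E(QL)\rangle.$$
Using $QK=J=Q+QJ$, we obtain
$$\langle QL',\mathsf N(QL)\rangle=\langle L'+L'^\top,\mathsf J(L+L^\top)\rangle-\langle L'\star\mathcal S,L\star\mathcal S\rangle_Q.\tag{C.1}$$

Given a symmetric $s\ne0$, solve $Q^{-1}\tau+\tau Q^{-1}=s$ with $\tau$ symmetric. Taking $L=L'=Q^{-1}\tau$ in (C.1) yields
$$\langle s,(\mathsf J-\mathsf G)s\rangle\ge\langle\tau,\mathsf N\tau\rangle=\langle\tau,K\tau J\rangle+\langle\tau,\mathsf R\tau\rangle>0.$$
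Thus $\mathsf J\succ\mathsf G$, and so $\mathsf V\succ0$.

Now suppose that $\mathsf N(QL)=K\rho J$, and put $s=L+L^\top$. By (C.1), for all $L'$,
$$\langle L'+L'^\top,\mathsf J(s-\rho)\rangle=\langle L'\star\mathcal S,L\star\mathcal S\rangle_Q.$$
Taking $L'$ antisymmetric shows that $L$ is the minimizer that defines $\langle s,\mathsf Gs\rangle$. The identity then becomes $\mathsf J(s-\rho)=\mathsf Gs$.

If $\rho=0$, it follows that $s=0$ and $L=0$, so $\mathsf N$ is invertible. In general, $\rho=s-\mathsf J^{-1}\mathsf Gs=\mathsf V\mathsf Gs$. Hence $J(s-\rho)J=2\mathsf V^{-1}\rho$, which is the claim for $\tau=QL$. ∎

## Appendix D. Proof of Theorem 4.1

By Bayes' rule, any one of the samples $X^a$ may be regarded as the true matrix $X$. In particular, all overlaps have bounded moments, $R_{aa}$ is close to $I$ with overwhelming probability, and $\mathbb E\|R_{aa}-I\|^2=O(1/N)$.

### D.1. Localization of the overlap

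Let $\mathscr L$ be the density of $\mathcal T$ in the auxiliary model with respect to the law of $\mathcal Z$. Let $\mathscr L^\circ$ be the same Gaussian integral restricted to matrices of norm at most $2\sqrt r$. Both $N^{-1}\log\mathscr L^\circ$ and $N^{-1}\log\mathscr L_{\mathcal S}$ are $O(1)$-Lipschitz in $\mathcal T$.

Fix a symmetric tensor $\mathcal H$ on $\mathbb R^r$ and $s,\delta\in(0,1)$. The following statements hold with overwhelming probability. First, $X$ is within $\delta$ of its polar factor $U$. Next, Markov's inequality gives $\mathscr L_{\mathcal S}(\mathcal T)\le e^{\delta N}\mathscr L(\mathcal T)$. By Lemma 2.2,
$$N^{-1}\log\mathscr L(\mathcal T)\ge\phi(\mathcal S)-C\delta.$$
Markov's inequality also gives $\mathscr L^\circ\le e^{\delta N}\mathscr L_{\mathcal S+s\mathcal H}$ at the point $U\cdot(\mathcal S+s\mathcal H)+\mathcal Z$. Hence
$$N^{-1}\log\mathscr L^\circ(\mathcal T+sX\cdot\mathcal H)\le\phi(\mathcal S+s\mathcal H)+C\delta.$$

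The ratio $\mathscr L^\circ(\mathcal T+sX\cdot\mathcal H)/\mathscr L(\mathcal T)$ is the average over the posterior sample $X^2$ of
$$\mathbf 1\{\|X^2\|\le2\sqrt r\}\exp\big(Ns\langle\mathcal H,(X^\top X^2)\cdot\mathcal S\rangle\big).$$
Since the maximizer $Q$ is unique, $\phi(\mathcal S+s\mathcal H)-\phi(\mathcal S)=s\langle\mathcal H,Q\cdot\mathcal S\rangle+o(s)$. Choose $s$ small, then $\delta$ small, and apply Chernoff's bound as $\pm\mathcal H$ runs over a basis. We find that $R_{12}\cdot\mathcal S$ is arbitrarily close to $Q\cdot\mathcal S$ with overwhelming probability. By exchangeability, so is $R_{12}^\top\cdot\mathcal S$.

By compactness, it remains to solve $R\cdot\mathcal S=R^\top\cdot\mathcal S=Q\cdot\mathcal S$. Put $R'=\Gamma^{1/2}R\Gamma^{1/2}$, and let $Q'$ be as in (B.1). Then $R'=Q'g$ and $R'^\top=Q'g'$ with $g,g'\in\mathfrak G$. Uniqueness of the polar decomposition shows that $g$ commutes with $Q'$, and hence with $\xi_{\mathcal D}'(Q')$.

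For $D=Q'^{-1/2}\Gamma Q'^{-1/2}\succ I$, stationarity of (B.1) reads
$$D^2-D=\big(Q'^{1/2}\xi_{\mathcal D}'(Q')Q'^{1/2}\big)^{-1}.$$
Since $x^2-x$ is injective on $x>1$, the matrix $g$ commutes with $D$, and therefore with $\Gamma$. By Assumption 3.1(2), $g=\pm I$, and $g=I$ if $d$ is odd. This proves (a).

### D.2. Integration by parts

Let $f$ be a smooth function of $X^1,\dots,X^n$ that has polynomial growth together with its gradient, and let $b,c\le n$. Regard $X^c$ as the truth. The posterior weight of another sample $X^a$ depends on $X^c$ through the factor $e^{N\xi(R_{ac})}$ and its normalization. Gaussian integration by parts in $X^c$ gives
$$\mathbb E\Big[f\Big(R_{bc}-\delta_{bc}I-\sum_{a\le n,\,a\ne c}\big(R_{ba}\xi'(R_{ac})-R_{b,n+1}\xi'(R_{n+1,c})\big)\Big)\Big]=\frac1N\mathbb E\big[X^{b\top}\nabla_cf\big].\tag{D.1}$$

For even $d$, we first remove the sign ambiguity. By homogeneity,
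$$0<\langle Q,\mathsf RQ\rangle=\operatorname{Tr}J^2-(d-1)\operatorname{Tr}JQ,$$
so $Q$ has an eigenvalue larger than $\frac{d-2}{d-1}\ge\frac12$. Three samples therefore cannot have $(R_{12},R_{13},R_{23})$ close to $(Q,Q,-Q)$ and self-overlaps close to $I$. Indeed, the Gram matrix of $X^1-X^2-X^3$ would then be close to $3(I-2Q)\not\succeq0$.

Draw one more sample $X^\circ$ and multiply each $X^a$ by the sign of $\operatorname{Tr}(X^{\circ\top}X^a)$. The new samples are independent and identically distributed given $(\mathcal T,X^\circ)$, and their self-overlaps are unchanged. Let $\chi$ be a smooth compactly supported function equal to $\pm1$ near $\pm Q$. With overwhelming probability, the new overlaps for $a\ne b$ equal $\chi(R_{ab})R_{ab}$ and are close to $Q$.

Apply (D.1) to a function of these matrices and of the self-overlaps, multiplied by $\chi(R_{bc})$ if $b\ne c$. Since $\xi'$ is odd, the new samples satisfy (D.1) up to an exponentially small error, for all the test functions used below. We use the new samples from now on.

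Put $\eta_{ab}=\sqrt N(R_{ab}-Q)$ for $a\ne b$, and $\eta_{aa}=\sqrt N(R_{aa}-I)$. Let $M$ be the conditional mean of a sample, and let $W^a=X^a-M$. Then
$$\eta_{ab}=\kappa+\tau_a^\top+\tau_b+\omega_{ab}\quad(a\ne b),\qquad\eta_{aa}=\kappa'+\rho_a,$$
where
$$\kappa=\sqrt N(M^\top M-Q),\quad\tau_a=\sqrt NM^\top W^a,\quad\omega_{ab}=\sqrt NW^{a\top}W^b,\quad\kappa'=\mathbb E[\eta_{11}\mid\mathcal T].$$
Each of $\tau_a,\rho_a,\omega_{ab}$ is conditionally centered in each of its indices. Terms with different index sets are therefore orthogonal in $L^2$.

Multiply (D.1) by $\sqrt N$ and expand around $R_{aa}=I$ and $R_{ab}=Q$. The constant term vanishes because $Q=(I-Q)J$. After averaging over sample $n+1$, the linear term is
$$A_{bc}=\eta_{bc}-\mathbf 1_{b\ne c}K^{-1}\mathsf E\eta_{bc}-\sum_{a\le n,\,a\ne c}\big[(\eta_{ba}-\kappa-\tau_b^\top)J+Q\,\mathsf E(\eta_{ac}-\kappa-\tau_c)\big].$$
Write $\Omega_b=\sum_{a\le n,\,a\ne b}\omega_{ba}$ and $\alpha=\sum_{a\le n}(\tau_aJ+Q\,\mathsf E\tau_a^\top)$. Collecting terms gives
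$$A_{cc}=\kappa'-\alpha+\rho_c+(\tau_c-\Omega_c)J+Q\,\mathsf E(\tau_c-\Omega_c)^\top,\tag{D.2}$$
$$A_{bc}=K^{-1}\mathsf R\eta_{bc}-\kappa'J-\alpha+(\tau_b-\rho_b-\Omega_b)J+Q\,\mathsf E(\tau_c-\Omega_c)^\top\quad(b\ne c).\tag{D.3}$$
With $\|\eta\|$ denoting the norm of the array $(\eta_{ab})_{a,b\le n+1}$, we have shown that
$$\mathbb E[fA_{bc}]=N^{-1/2}\,\mathbb E[X^{b\top}\nabla_cf]+O\big(N^{-1/2}\,\mathbb E[|f|\,\|\eta\|^2]\big)+o(1).\tag{D.4}$$

### D.3. Second moments

Let $v^2=\mathbb E\|\eta_{12}\|^2$, and suppose that $v\to\infty$ along a subsequence. In $L^2$, the variables $\kappa,\tau_a,\omega_{ab}$ are $O(v)$, while $\kappa'$ and $\rho_a$ are $O(1)$. By (a), $N^{-1/2}\mathbb E\|\eta\|^3=o(v^2)$. Hence (D.4) gives $\mathbb E[fA_{21}]=o(v^2)$ whenever $f$ is linear in $\eta$.

Take $n=4$, and let $\lambda$ be any linear form on matrices. We use three test functions in turn.

1. Let $f=\lambda(\eta_{21}-\eta_{23}-\eta_{41}+\eta_{43})=\lambda(\omega_{21}-\omega_{23}-\omega_{41}+\omega_{43})$. This is orthogonal to $\Omega_1$, to $\Omega_2$, and to all terms with at most one index. Thus $\mathbb E[\lambda(\omega_{21})\,\mathsf R\omega_{21}]=o(v^2)$. Since $\mathsf R$ is invertible, $\omega_{21}=o(v)$ in $L^2$.

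2. Let $f=\lambda(\eta_{42}-\eta_{43})$, which is $\lambda(\tau_2-\tau_3)+o(v)$ in $L^2$. The contributions of $\alpha$ cancel, leaving $\mathbb E[\lambda(\tau_2)\,\mathsf N\tau_2]=o(v^2)$. Since $\mathsf N$ is invertible, $\tau_2=o(v)$ in $L^2$.

3. Let $f=\lambda(\eta_{21})$. By the first two steps, $\mathbb E[\lambda(\kappa)\,\mathsf R\kappa]=o(v^2)$. Thus $\kappa=o(v)$ in $L^2$.

Together these estimates give $v=o(v)$, a contradiction. This proves (b).

### D.4. The Gaussian limit

Let $h_1,\dots,h_m$ be symmetric matrices. Take $n=m+1$ and
$$f=\exp\Big(i\sum_{a\le m}\langle h_a,\eta_{aa}\rangle\Big).$$
By (b), the right side of (D.4) is $2i\,\mathbb E[fR_{bc}]h_c+o(1)$, where $h_n=0$. Since $f$ does not involve sample $n$, it is orthogonal to $\tau_n$, $\rho_n$ and every $\omega_{an}$. Put
$$\tau=\mathbb E[f(\tau_1-\tau_2)],\quad\rho=\mathbb E[f(\rho_1-\rho_2)],\quad\Omega=\mathbb E[f(\Omega_1-\Omega_2)],\quad k=2i(h_1-h_2)\mathbb Ef,$$
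and let $\vartheta=\tau-\Omega$. Applying (D.4) to $A_{1n}-A_{2n}$, $A_{11}-A_{22}$ and $A_{n1}-A_{n2}$ gives, up to $o(1)$,
$$\mathsf R\tau^\top=K(\rho-\vartheta)J,\qquad\rho+\vartheta J+Q\,\mathsf E\vartheta^\top=k,\qquad K^{-1}\mathsf R\tau+Q\,\mathsf E\vartheta^\top=Qk.\tag{D.5}$$

The first equation implies
$$K^{-1}\mathsf R\tau=Q(\rho-\vartheta^\top)K,\qquad Q\,\mathsf E\vartheta^\top=J\vartheta^\top K+J\vartheta J-J\rho J+Q\,\mathsf R\Omega^\top.$$
Set $k_0=\rho+K\vartheta J+J\vartheta^\top K-J\rho J$. Using $J-Q=QJ$, the last two equations of (D.5) become
$$k=k_0+Q\,\mathsf R\Omega^\top,\qquad Qk=Qk_0+Q\,\mathsf R\Omega^\top.$$
Hence $(I-Q)Q\,\mathsf R\Omega^\top=o(1)$, so $\Omega=o(1)$. The first equation of (D.5) is now $\mathsf N\tau=K\rho J+o(1)$. Lemma C.1 gives $k=\rho+2\mathsf V^{-1}\rho+o(1)$, that is,
$$\mathbb E[f(\rho_1-\rho_2)]=i\,\mathsf C(h_1-h_2)\,\mathbb Ef+o(1).\tag{D.6}$$
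The same holds for every pair of indices, uniformly over bounded $h_a$.

Suppose that $\sum_ah_a=0$, and let $\varphi(s)$ be the value of $\mathbb Ef$ when each $h_a$ is replaced by $sh_a$. By (D.6),
$$\varphi'(s)=-s\sum_a\langle h_a,\mathsf Ch_a\rangle\,\varphi(s)+o(1).$$
Let $\psi_N$ be the conditional characteristic function of $\rho_1$. Solving the differential equation gives
$$\mathbb E\prod_a\psi_N(h_a)\to\prod_ae^{-\langle h_a,\mathsf Ch_a\rangle/2}.$$
Applying this also to the doubled list $(h_a,-h_a)_a$ shows that the product converges in $L^2$.

Finally, take the list consisting of $h$ and $p$ copies of $-h/p$. Since $\rho_1$ is conditionally centered and bounded in $L^2$, we have $\mathbb E|\psi_N(-h/p)^p-1|=O(1/p)$ uniformly in $N$. Letting $p\to\infty$ shows that $\psi_N(h)\to e^{-\langle h,\mathsf Ch\rangle/2}$ in probability. This proves (c). ∎

## Appendix E. Proof of Theorem 5.1

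Under $P_\Gamma$, the tensor $\zeta=\sqrt N\,U^\top\!\cdot\mathcal Z$ is a standard Gaussian symmetric tensor on $\mathbb R^r$. With $\mathcal H_h=\sqrt N\big((I+h/\sqrt N)^{1/2}\cdot\mathcal S-\mathcal S\big)$, we have
$$\Lambda_N(h)=\mathbb E\big[\exp\big(\langle\zeta,\mathcal H_h\rangle-\tfrac12\|\mathcal H_h\|^2\big)\,\big|\,\mathcal T\big].\tag{E.1}$$
Consequently $\Lambda_N(h)$ is bounded in $L^2$, and the Lipschitz constant of $\Lambda_N$ on any bounded set is $O_P(1)$.

In the auxiliary model, $h=\sqrt N(X^\top X-I)$ has a rescaled Wishart density $w_N$. This density converges locally uniformly to a multiple of $e^{-\|h\|^2/4}$. Given $h$, the data have law $P_{\Gamma_h}$. The posterior density of $h$ is therefore
$$p_N=w_N\Lambda_N/D_N,\qquad D_N=\int w_N\Lambda_N,$$
and $D_N$ is the density of the auxiliary law with respect to $P_\Gamma$.

Since $\Lambda_N(0)=1$, the Lipschitz bound gives $1/D_N=O_P(1)$ under $P_\Gamma$. Thus $P_\Gamma$ is contiguous to the auxiliary law. It follows that Theorem 4.1(c) and the tightness of $\kappa'$ also hold under $P_\Gamma$.

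The densities $p_N$ are locally equicontinuous in probability, so weak convergence upgrades to convergence of densities. That is, the difference between $p_N$ and the density of $\mathcal N(\kappa',\mathsf C)$ tends to zero locally uniformly, in probability. Dividing the value at $h$ by the value at $0$ gives
$$\log\Lambda_N(h)=\langle h,\mathsf C^{-1}\kappa'\rangle-\tfrac12\langle h,\mathsf C^{-1}h\rangle+\tfrac14\|h\|^2+o_P(1).$$
This is the stated expansion, with $\Delta_N=\mathsf C^{-1}\kappa'$.

The variables $\Lambda_N(h)$ have mean one and are uniformly integrable. Hence every subsequential limit $\Delta$ of $\Delta_N$ satisfies $\mathbb Ee^{\langle h,\Delta\rangle}=e^{\langle h,\mathsf V^{-1}h\rangle/2}$ for all $h$. This identifies its law. ∎

## Appendix F. Proof of Theorem 6.1

We begin by applying a uniformly random rotation to the data, which makes the whole procedure invariant. We construct a $\sqrt N$-consistent estimator by Gaussian data splitting, as in [RY23], and improve it by Le Cam's one-step method [LY00].

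### F.1. An informative subspace

Fix $\Gamma_0\in\bar\Theta$, and let $\tilde X$ be a posterior sample computed in the auxiliary model of $\Gamma_0$. Call $\tilde X$ *informative* if $\|\tilde X\|\le C$ and its projection onto the span of the spikes has $r$ singular values at least $c$.

By Theorem 4.1(a), for suitable $c$ and $C$ there are parameters $\Gamma_N\to\Gamma_0$ under which $\tilde X$ is informative with overwhelming probability. For a fixed frame $U$, changing the core from $\mathcal S_N$ to $\mathcal S$ has a likelihood ratio with second moment $e^{N\|\mathcal S-\mathcal S_N\|^2}$. By the Cauchy–Schwarz inequality, $\tilde X$ remains informative with overwhelming probability for all parameters in a fixed neighborhood of $\Gamma_0$.

Cover $\bar\Theta$ by finitely many such neighborhoods. Choose $\delta>0$ so small that they also cover $(1+\delta^2)^{-1/d}\bar\Theta$. Draw an independent copy $\mathcal Z'$ of $\mathcal Z$ and put
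$$\mathcal T_1=(\mathcal T+\delta\mathcal Z')/\sqrt{1+\delta^2},\qquad\mathcal T_2=\mathcal T-\mathcal Z'/\delta.$$
These tensors are independent given the signal.

From $\mathcal T_1$, compute one posterior sample for each neighborhood, and let $V$ be an orthonormal basis of their joint span. This span has bounded dimension. Write the signal as $X\cdot\mathcal D$, where $X$ has columns $x_i$ and $X^\top X=\Gamma$. With probability tending to one, $F=V^\top X$ has $r$ singular values bounded away from zero.

### F.2. A preliminary estimator

We have $V^\top\!\cdot\mathcal T_2=F\cdot\mathcal D+O_P(N^{-1/2})$. Fit a tensor $\tilde F\cdot\mathcal D$ whose distance to $V^\top\!\cdot\mathcal T_2$ is within $1/N$ of the infimum. By Lemma 2.1, this recovers $F$ up to $\mathfrak G$, with error $O_P(N^{-1/2})$.

We thus obtain, with the same accuracy, the columns $w_i$ of $VF(F^\top F)^{-1}$. They satisfy $\langle w_i,x_j\rangle=\delta_{ij}$. Given $\mathcal T_1$ and the signal, the vectors $y_i=\epsilon_i\langle\mathcal T_2,w_i^{\otimes(d-1)}\rangle$ are jointly Gaussian with means $x_i$, and
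$$\langle y_i,y_j\rangle-\frac{1+\delta^{-2}}d\langle w_i,w_j\rangle^{d-1}=\Gamma_{ij}+O_P(N^{-1/2}).$$
Since $\|\mathcal T_2\|_{\rm op}=O_P(1)$, this remains true when the $w_i$ are replaced by their estimates. Among the matrices equivalent to the result, let $\tilde\Gamma$ be one closest to $\bar\Theta$. Then $\tilde\Gamma=\Gamma+O_P(N^{-1/2})$.

### F.3. The one-step correction

Fix a finite set of symmetric matrices on which quadratic interpolation is unique. On this set, interpolate the log-density of $P_{\tilde\Gamma+b/\sqrt N}$ at $\mathcal T$ by a quadratic polynomial in $b$. Let $b^*$ be its maximizer, or $0$ if there is no unique maximizer. Put $\Gamma^*=\tilde\Gamma+b^*/\sqrt N$.

The expansion in Theorem 5.1 is locally uniform. Hence $\Gamma^*=\Gamma_{h^*}$ with $h^*=\mathsf V\Delta_N+o_P(1)$. By Le Cam's third lemma, $h^*-h\Rightarrow\mathcal N(0,\mathsf V)$ under $P_{\Gamma_h}$. The delta method completes the proof. ∎

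## Appendix G. Proof of Theorem 6.2

We will find a statistic whose conditional law given the MLE still depends on the parameter at the scale $N^{-1/2}$.

We may assume that $\Gamma$ satisfies Assumption 3.1(2). Divide the data by $t$, so that
$$\mathcal T=\mathcal B+\sigma\mathcal Z,\qquad\mathcal B=U\cdot\mathcal S,\qquad\sigma=1/t.$$
We fix a small $\sigma$ and then let $N\to\infty$. The constants in $O(\sigma^k)$ depend on neither. Let $A=d\,\mathcal S_{(1)}\mathcal S_{(1)}^\top$, and let $\Pi$ be the projection onto the row space of $\mathcal S_{(1)}$.

### G.1. The conditional law given the MLE

Consider the manifold of tensors $\mathcal Y=\hat U\cdot\hat{\mathcal S}$, where $\hat U$ is an orthonormal frame and $\hat{\mathcal S}=\hat\Gamma^{1/2}\cdot\mathcal D$ with $\hat\Gamma$ near $\Gamma$. The tensor $\mathcal Y$ determines $\hat{\mathcal S}$, and it determines $\hat U$ up to a sign. Define $\hat A$ and $\hat\Pi$ from $\hat{\mathcal S}$ as above. Let $P_{\mathcal Y}$ and $P_{\mathcal Y}^\perp$ be the tangent and normal projections at $\mathcal Y$.

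Decompose each symmetric tensor as $\mathcal H=\sum_j\mathcal H^{(j)}$, according to the number $j$ of indices orthogonal to $\hat U$. We identify $\mathcal H^{(0)}$ with $\hat U^\top\!\cdot\mathcal H$. We represent $\mathcal H^{(1)}$ by the matrix $(I-\hat U\hat U^\top)\mathcal H_{(1)}\hat U^{\otimes(d-1)}$, whose squared norm is $\|\mathcal H^{(1)}\|^2/d$. The tangent space is the sum of two pieces:

- in degree $0$, the tensors $L\star\hat{\mathcal S}$;
- in degree $1$, the matrices whose rows lie in the range of $\hat\Pi$.

By Lemma 2.1, if $\mathcal Y'$ has rank at most $r$, then $P^\perp_{\mathcal Y}(\mathcal Y'-\mathcal Y)$ has norm at most $C\|\mathcal Y'-\mathcal Y\|^2$. Its multilinear rank is at most $2r$. For a normal vector $\nu$, it follows that
$$\|\mathcal Y+\nu-\mathcal Y'\|^2\ge\|\nu\|^2+(1-C\|\nu\|_{\rm op})\|\mathcal Y'-\mathcal Y\|^2.$$
Thus $\mathcal Y$ is the unique MLE for the data $\mathcal Y+\nu$ whenever $\|\nu\|_{\rm op}$ is small.

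Any rank-$r$ tensor that fits $\mathcal T$ at least as well as $\mathcal B$ lies within $C\sigma\|\mathcal Z\|_{\rm op}$ of $\mathcal B$. Hence, with probability tending to one, the MLE exists, is unique and lies on the manifold. Put $z=P_{\hat{\mathcal Y}}^\perp\mathcal Z$. For a large constant $C_1$, the event
$$\mathscr G=\big\{\|\hat{\mathcal Y}-\mathcal B\|\le C_1\sigma,\ \ \|z^{(\le1)}\|\le C_1,\ \ \|z^{(\ge2)}\|_{\rm op}\le C_1\big\}$$
also has probability tending to one.

On $\mathscr G$, use the normal coordinates $\mathcal T=\mathcal Y+\nu$, where $\nu=P_{\mathcal Y}^\perp\mathcal B+\sigma z$. The joint density of $(U,\mathcal Y,z)$ is proportional to
$$\mathbf 1_{\mathscr G}\,\exp\Big(-\frac N{2\sigma^2}\|P_{\mathcal Y}(\mathcal Y-\mathcal B)\|^2-\frac N2\|z\|^2\Big)\det(I-\mathrm{II}_\nu),$$
where $\mathrm{II}_\nu$ is the shape operator.

At $\mathcal Y=\sum_i\epsilon_ix_i^{\otimes d}$, this operator represents the quadratic form $d(d-1)\sum_i\epsilon_i\langle\nu,x_i^{\otimes(d-2)}\otimes\dot x_i^{\otimes2}\rangle$. It has norm $O(\|\nu\|_{\rm op})$, and it has bounded rank when $\nu$ has bounded multilinear rank. Both $P^\perp_{\mathcal Y}\mathcal B$ and $\sigma z^{(\le1)}$ are small and have bounded multilinear rank. The determinant is therefore within a constant factor of $\det(I-\sigma\,\mathrm{II}_{z^{(\ge2)}})$.

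We conclude that, given $\hat{\mathcal Y}=\mathcal Y$ and $\mathscr G$, the law of $(U,z^{(\le1)})$ is within a constant factor of a product law. Under this product law, $z^{(\le1)}$ is a Gaussian conditioned on an event of probability $1-o(1)$, and $U$ has density proportional to
$$\mathbf 1\{\|\mathcal Y-\mathcal B\|\le C_1\sigma\}\exp\big(-N\|P_{\mathcal Y}(\mathcal Y-\mathcal B)\|^2/2\sigma^2\big).\tag{G.1}$$

### G.2. A residual statistic

For uniform $U$, the matrix $R=\hat U^\top U$ has density proportional to $\det(I-R^\top R)^{(N-2r-1)/2}$. On the support of (G.1), up to an irrelevant sign,
$$R=e^{\sigma B}(I-\sigma^2\Sigma)^{1/2},$$
where $B$ is antisymmetric, $\Sigma\succeq0$, and both are bounded. Put $\mathcal S'=R\cdot\mathcal S=\mathcal B^{(0)}$. Up to a bounded factor, the density of $(B,\Sigma)$ under (G.1) is proportional to $e^{-(N-2r-1)H/2}$, where
$$H=\sigma^{-2}\|P_{\mathcal Y}(\mathcal S'-\hat{\mathcal S})\|^2+d\,\|\Sigma^{1/2}R^{-1}\mathcal S'_{(1)}\hat\Pi\|^2-\log\det\Sigma.$$

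Write $\mathcal S=\hat{\mathcal S}+\sigma\mathcal G$, and suppose that $\|\mathcal G\|\le1$. The function $H+\log\det\Sigma$ is smooth in $(\sigma,\hat{\mathcal S},\mathcal G,B,\Sigma)$, including at $\sigma=0$. There,
$$H=\|P_{\mathcal Y}(\mathcal G+B\star\hat{\mathcal S})\|^2+\operatorname{Tr}(\Sigma\hat A)-\log\det\Sigma.\tag{G.2}$$
For small $\sigma$, the function $H$ is therefore strongly convex in $(B,\Sigma)$ on a bounded convex set containing the support. Its minimizer $(B^*,\Sigma^*)$ depends smoothly on $(\sigma,\hat{\mathcal S},\mathcal G)$.

At the minimizer, $\sigma^{-2}\|\mathcal Y-\mathcal B\|^2\le1+r+O(\sigma)$. For large $C_1$, the minimizer thus lies inside the support of (G.1). Laplace's method gives $(B,\Sigma)=(B^*,\Sigma^*)+O_P(N^{-1/2})$.

Define the statistic
$$\Psi=\sigma^{-2}\|(\mathcal T-\hat{\mathcal Y})^{(1)}\|^2-n_1/N,$$
where $n_1=O(N)$ is the dimension of the normal space in degree one. We have $\Psi=\|\mu+z^{(1)}\|^2-n_1/N$, where $\mu=\sigma^{-1}P^\perp_{\mathcal Y}\mathcal B^{(1)}$ satisfies
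$$\|\mu\|^2=d\,\big\|\Sigma^{1/2}R^{-1}(\mathcal S'-\hat{\mathcal S})_{(1)}(I-\hat\Pi)\big\|^2.\tag{G.3}$$
Let $m(\mathcal Y,\Gamma)$ be the value of (G.3) at $(B^*,\Sigma^*)$. By Chebyshev's inequality for $z^{(1)}$, there is a constant $C_2$, independent of $N$, such that
$$P_\Gamma\big(|\Psi-m(\mathcal Y,\Gamma)|\le C_2N^{-1/2}\ \big|\ \hat{\mathcal Y}=\mathcal Y,\ \mathscr G\big)\ge0.9.\tag{G.4}$$
The bound is uniform over $\|\mathcal G\|\le1$ and over parameters in a neighborhood of $\Gamma$.

### G.3. Dependence on the parameter

We first locate the MLE. The estimates below hold with $P_\Gamma$-probability tending to one. Stationarity reads
$$P_{\hat{\mathcal Y}}(\hat{\mathcal Y}-\mathcal B)=\sigma P_{\hat{\mathcal Y}}\mathcal Z.\tag{G.5}$$
The map $\mathcal Y\mapsto P_{\mathcal Y}\mathcal Z$ is $O(\|\mathcal Z\|_{\rm op})$-Lipschitz, because it involves $\mathcal Z$ only through the contractions $\langle\mathcal Z,x_i^{\otimes(d-1)}\rangle$. Hence $\hat{\mathcal Y}-\mathcal B=\sigma P_{\mathcal B}\mathcal Z+O(\sigma^2)$.

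Put $W=(I-UU^\top)\mathcal Z_{(1)}U^{\otimes(d-1)}$. Then $U^\top\!\cdot\mathcal Z\to0$, and $dW^\top W$ converges to the projection onto symmetric tensors. It follows that
$$\hat{\mathcal S}=\mathcal S+O(\sigma^2),\qquad\hat U=U+\sigma d\,W\mathcal S_{(1)}^\top A^{-1}+O(\sigma^2),\qquad\hat U^\top\!\cdot\mathcal Z=\sigma A^{-1}\star\mathcal S+O(\sigma^2).$$
In particular, $\mathcal G=O(\sigma)$ and $\hat{\mathcal S}-\mathcal S'=O(\sigma^2)$. The normal component of $\hat{\mathcal S}-\mathcal S'$ is thus $O(\sigma^4)$, and the degree-zero part of (G.5) gives
$$\hat{\mathcal S}-\mathcal S'=\sigma^2A^{-1}\star\mathcal S+O(\sigma^3).\tag{G.6}$$
By Section G.2, (G.6) also holds when $\mathcal S'$ is evaluated at $(B^*,\Sigma^*)$.

Now fix $\mathcal Y$, and differentiate along the curve $\Gamma^{1/2}(I+sh)\Gamma^{1/2}$ at $s=0$. Then $\dot{\mathcal S}=L\star\mathcal S$ for some $L$ with $L+L^\top=h$, and $\dot{\mathcal G}=\dot{\mathcal S}/\sigma$. Let $\mathcal H(h)$ be the element of least Frobenius norm in $\{L\star\mathcal S:L+L^\top=h\}$.

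In (G.2), $\Sigma^*=\hat A^{-1}$ does not depend on $\mathcal G$, and $B^*$ removes the component of $\mathcal G$ along the rotations. At the minimizer we therefore have
$$\dot\Sigma^*=O(1),\qquad\dot R=O(1),\qquad\dot{\mathcal S}'=\mathcal H(h)+O(\sigma).$$
Put $\mathfrak b(\mathcal H,\mathcal H')=d\operatorname{Tr}\big(A^{-1}\mathcal H_{(1)}(I-\Pi)\mathcal H'^\top_{(1)}\big)$. From (G.3) and (G.6),
$$\dot m=-2\sigma^2\,\mathfrak b\big(A^{-1}\star\mathcal S,\mathcal H(h)\big)+O(\sigma^3).\tag{G.7}$$

Take $h=t\,\mathsf V\dot\beta_i$, computed at $t^{2/d}\Gamma$. By (B.2) and $Q\to I$, this converges as $t\to\infty$ to $\mathsf G_0^{-1}\dot\beta_i$, computed at $\Gamma$, where $\mathsf G_0$ is the operator $\mathsf G$ with $Q=I$. Hence $\mathcal H(h)$ converges to $\nabla\beta_i$, the gradient of the $i$th weight on the manifold $GL_r\cdot\mathcal S$. Therefore $|\dot m|\ge c\sigma^2$ for small $\sigma$, provided that
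$$c_i(\Gamma)=\mathfrak b(A^{-1}\star\mathcal S,\nabla\beta_i)\ne0.$$

The function $c_i$ is real analytic on the positive definite cone, so it suffices to show that it is not identically zero. Take $i=1$. Let $\langle a_1,a_2\rangle=\varrho$ be small, and let all other correlations vanish. Write $\mathcal H_{jl}=d\operatorname{Sym}(a_j^{\otimes(d-1)}\otimes a_l)$.

For a variation of $\mathcal S$ with $\dot a_j\perp a_j$,
$$\langle a_1^{\otimes d},\dot{\mathcal S}\rangle=\dot\beta_1+\varrho^d\dot\beta_2+d\beta_2\varrho^{d-1}\langle a_1,\dot a_2\rangle,$$
where the dots denote derivatives along the variation. At $\varrho=0$, we have $\langle\mathcal H_{21},\dot{\mathcal S}\rangle=d\beta_2\langle a_1,\dot a_2\rangle$. Hence
$$\nabla\beta_1=a_1^{\otimes d}-\varrho^{d-1}\mathcal H_{21}+O(\varrho^d).$$

Since $A=d\sum_j\beta_j^2a_ja_j^\top+O(\varrho^2)$, we also have, modulo the span of the $a_j^{\otimes d}$,
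$$A^{-1}\star\mathcal S=-\frac\varrho d\big(\beta_1^{-1}\mathcal H_{12}+\beta_2^{-1}\mathcal H_{21}\big)+O(\varrho^2).$$
That span lies in the kernel of $\mathfrak b$. At $\varrho=0$, we have $\mathfrak b(\mathcal H_{12},\mathcal H_{21})=0$ and $\mathfrak b(\mathcal H_{21},\mathcal H_{21})=(d-1)/\beta_2^2$. Thus
$$c_1=\frac{d-1}{d\beta_2^3}\,\varrho^d+O(\varrho^{d+1}).$$
Consequently all the $c_i(\Gamma)$ are nonzero for almost every $\Gamma$.

### G.4. Conclusion

Fix such a $\Gamma$, a small $\sigma$, and $h$ as above. Let $E$ be the event
$$|\Psi-m(\hat{\mathcal Y},\Gamma)|\le C_2N^{-1/2}.$$
By (G.4), $P_\Gamma(E\mid\hat{\mathcal Y})\ge0.9-o_P(1)$.

Choose $s$ with $sc\sigma^2>3C_2$. By contiguity, the bounds $\mathcal G=O(\sigma)$ and $|\dot m|\ge c\sigma^2$ also hold with $P_{\Gamma_{sh}}$-probability tending to one. When they hold, $m(\hat{\mathcal Y},\Gamma_{sh})$ and $m(\hat{\mathcal Y},\Gamma)$ differ by more than $2C_2N^{-1/2}$ for large $N$. Applying (G.4) at $\Gamma_{sh}$ gives
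$$P_{\Gamma_{sh}}(E)\le0.1+o(1).\tag{G.8}$$

Suppose that a function $\hat\beta_i$ of $\hat{\mathcal Y}$ is efficient. Let $(\Upsilon,\Delta)$ be a subsequential limit of $(\sqrt N(\hat\beta_i-\beta_i),\Delta_N)$ under $P_\Gamma$. By Le Cam's third lemma, for every symmetric $h'$,
$$\mathbb E\big[\Upsilon\,e^{\langle h',\Delta\rangle-\langle h',\mathsf V^{-1}h'\rangle/2}\big]=\langle\dot\beta_i,h'\rangle.$$
Differentiating at $0$ gives $\mathbb E[\Upsilon\Delta]=\dot\beta_i$. Since $\mathbb E\Upsilon^2=\langle\dot\beta_i,\mathsf V\dot\beta_i\rangle$, we obtain $\Upsilon=\langle\mathsf V\dot\beta_i,\Delta\rangle$ almost surely.

By Theorem 5.1, $\Lambda_N(sh)$ is then within $o_P(1)$ of a function of $\hat{\mathcal Y}$. It is bounded in $L^2$ by (E.1), so it is within $o(1)$ in $L^1$ of its conditional expectation given $\hat{\mathcal Y}$. Therefore
$$P_{\Gamma_{sh}}(E)=\mathbb E\big[\Lambda_N(sh)\,P_\Gamma(E\mid\hat{\mathcal Y})\big]+o(1)\ge0.9-o(1).$$
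This contradicts (G.8). ∎
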